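# Optimal Case-Based Learning with Smooth Similarity Functions and Single-Peaked Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A case-based decision-maker with a concave similarity function on $[0,1]$ ends up choosing only the corner acts if she adapts her aspiration level as Gilboa and Schmeidler propose. This note shows that a change of the aspiration rule alone can restore exact optimality. Suppose that similarity decreases with distance, has a smooth non-degenerate peak, and is either analytic or satisfies one generic inequality. Then a single explicit rule is almost surely optimal in the limit for every continuous concave expected utility function, and for a wider single-peaked class. A variant has regret $O(\sqrt{t\ln\ln t})$ almost surely when expected utility is smooth and strongly concave and the optimum is not $0$, $1/2$ or $1$. A plateau in expected utility, or a kink in a concave similarity function, can defeat every aspiration rule.

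## 1 Introduction

In the theory of Gilboa and Schmeidler (1995, 1997), an act is judged by how it and similar acts have performed relative to an aspiration level. Gilboa and Schmeidler (1996) prove that a suitable adaptation of this level leads to expected utility maximization in a repeated problem. Their acts are finite in number and mutually dissimilar.

Guerdjikova (2008) studies the act set $[0,1]$, which may be read as the portfolios of two assets, with similarity decreasing in distance. Under the rules of Gilboa and Schmeidler, a concave similarity function confines choice to the corners. Adding convex regions to it restores optimality approximately.

These findings leave open whether the failure is due to the similarity function or to the rule with which it is combined. The distinction matters, because a decision-maker can revise her aspirations more easily than her perception of what is alike.

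I therefore hold the similarity function fixed and admit every rule for setting the aspiration level. There are three findings:

1. For similarity functions with a smooth peak, subject to a mild regularity condition, one rule leads almost surely to the exact optimum of every continuous concave expected utility function. The similarity function may be strictly concave.
2. If expected utility is also smooth and strongly concave, with an optimum other than $0$, $1/2$ and $1$, the total loss can be held to order $\sqrt{t\ln\ln t}$.
3. Neither the smooth peak nor the restriction on payoffs can simply be dropped. Without either one, there are problems in which all rules fail.

Guerdjikova (2007) relates diversification to the aspiration level and to the curvature of similarity. Tamatsukuri and Takahashi (2019) bound the regret of cumulative utility maximization for finitely many dissimilar acts and a well-placed aspiration level. That a single-peaked function can be maximized from noisy observations goes back to Kiefer and Wolfowitz (1952). The difficulty here is that the decision-maker cannot sample where she likes. She controls one number, and each choice must maximize cumulative utility over her entire memory.

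## 2 The Model

The set of acts is $A=[0,1]$. Choosing $a$ yields an independent draw from an unknown distribution $\Pi_a$ on $[0,1]$ with mean $\mu(a)$. Deterministic payoffs are allowed. Similarity is

$$s(a;y)=s_y(a)=f(|a-y|),$$

where $f$ is strictly decreasing, $f(0)=1$ and $f(1)=0$. The last two conditions are a normalization, since positive affine transformations of $s$ do not affect choice.

After $t$ periods the memory consists of the cases $(a_\tau,u_\tau)$, $\tau\le t$. Write

$$P_t=\sum_{\tau\le t}u_\tau s_{a_\tau},\qquad Q_t=\sum_{\tau\le t}s_{a_\tau}.$$

Thus $Q_t(a)$ measures how familiar $a$ is. At the aspiration level $\bar u_t$, cumulative utility is

$$U_t(a)=\sum_{\tau\le t}s(a;a_\tau)(u_\tau-\bar u_t)=P_t(a)-\bar u_tQ_t(a).$$

The first act is arbitrary, and $a_{t+1}$ maximizes $U_t$. Time subscripts are dropped where possible.

An *aspiration rule* assigns a real number $\bar u_t$ to each memory. It may use $s$, but not the distributions $\Pi_a$.

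Let $\mu^*=\max\mu$ and $A^*=\arg\max\mu$. Behavior is *optimal in the limit* if, for every $\gamma>0$, the frequency of acts within $\gamma$ of $A^*$ tends to one.

## 3 Learning with a Smooth Similarity Function

**Assumption 1** The function $f$ is twice continuously differentiable, with $f'<0$ on $(0,1]$, $f'(0)=0$ and $f''(0)<0$. In addition, $f$ is real-analytic on $[0,1]$ or $f''(0)+2f'(1/2)^2\ne0$.

This covers the concave functions $1-x^2$ and $\cos(\pi x/2)$, as well as normalized Gaussian similarity of any width.

**Assumption 2** The function $\mu$ is continuous and $A^*$ is an interval $[\underline a,\overline a]$, possibly a point. For every $\gamma>0$ there is $\lambda>0$ such that all difference quotients of $\mu$ are at least $\lambda$ on $[0,\underline a-\gamma]$ and at most $-\lambda$ on $[\overline a+\gamma,1]$.

Every continuous concave $\mu$, such as the expected utility of a risk-averse investor, satisfies Assumption 2.

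Two notions are needed to state the rule. An act is *available* if it is the unique maximizer of $U_t$ at some aspiration level. Past levels leave no trace in the memory, so a rule can be described by naming available acts.

A *typical act* is one chosen at a negative level that is low enough in the following sense. Every maximizer of $U_t$ lies within $1/t$ of $\arg\max Q_t$ and, if $Q_t$ has a unique maximizer other than $1/2$, strictly on the same side of $1/2$. Such levels exist because $U_t/|\bar u|\to Q_t$ uniformly as $\bar u\to-\infty$.

**The rule.** Time is divided into rounds $j=2,3,\dots$ In round $j$, let $r=1/\ln j$ and $\delta=1/\sqrt j$.

(i) *Rest.* If $1/2$ maximizes $Q_t$, the decision-maker first spends one period at the level $\bar u_t=t$. Let $t_0$ be the number of periods now elapsed. She chooses a typical act $b$, the *base*. Put

$$\varepsilon=|b-1/2|,\qquad N=\lceil t_0+j^2+e^{1/\varepsilon}\rceil,\qquad T=N^8,$$

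omitting $e^{1/\varepsilon}$ if $\varepsilon=0$. She keeps her aspiration level for $T$ periods, which keeps her at $b$. Let $v$ be her average payoff in these periods.

The remaining instructions are for $b\ge1/2$. They are reflected about $1/2$ if $b<1/2$.

(ii) *Trials.* She tries $0$, $b+r$, $1$ and $b-\delta$ in this order, skipping $b+r$ or $b-\delta$ if it is not in $(0,1)$. In a trial she repeats the act while it is available and records the sum $S$ of the differences $u_\tau-v$. She stops once $|S|\ge N^4$ or $N^5$ periods have passed. The trial *succeeds* if it ends with $S\ge N^4$.

(iii) *Move.* As soon as the trial of $b+r$ or $b-\delta$ succeeds, she repeats that act while it is available, for at most $N^9$ further periods. The round then ends.

(iv) *Drift.* If neither of these two trials succeeds, she first chooses a typical act once in case $Q(1)-Q(0)$ is an integer. She then chooses $0$ while it is available and $Q(0)<Q(1)$, for at most $\lfloor T/j\rfloor$ periods. The round then ends.

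**Proposition 1** *Let Assumptions 1 and 2 hold. Under rule (i)–(iv), behavior is almost surely optimal in the limit, whatever the first act and however ties are broken.*

The rule combines two forces. After a long rest, a minute change in the aspiration level gives the base any desired weight and hardly affects the other cases. Disappointment at the far corner then shifts the peak of cumulative utility outward, as in Spence's (1937) account of stimulus generalization. In the other direction, a spell of high aspirations makes the far corner familiar and draws the typical act inward.

The main obstacle is the midpoint, where the far corner changes sides. The optimum may lie beyond it, on the side of the worse corner. The proof identifies a function $\rho$, determined by $f$, whose sign decides how the midpoint is crossed. If $\rho$ is negative or zero, the drift overshoots it. If $\rho$ is positive, the trials reverse the direction of the peak shift.

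The rule is slow, but it can be accelerated once the optimum is near.

**Proposition 2** *For every $f$ satisfying Assumption 1 there is an aspiration rule with the following property. Suppose $\mu$ is twice continuously differentiable, $\mu''<0$ on $[0,1]$, and its maximizer $a^*$ is not $0$, $1/2$ or $1$. Then, almost surely,*

$$\sum_{\tau\le t}\bigl(\mu^*-\mu(a_\tau)\bigr)=O\bigl(\sqrt{t\ln\ln t}\bigr).$$

For comparison, a learner free to choose any act has worst-case regret of order at least $\sqrt t$ on smooth strongly concave problems (Shamir, 2013). The constant in Proposition 2 depends on the problem and on the path, so this is not a minimax bound. The accelerated phase approaches the optimum from one side, an idea used by Salem, Gupta and Kamble (2021).

## 4 When No Aspiration Rule Helps

Negative results need a convention on ties, since $\bar u_1=u_1$ makes all acts equally attractive. I adopt Guerdjikova's.

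**Assumption 3** Among the maximizers of $U_t$, one closest to $a_t$ is chosen.

**Proposition 3** *Let Assumption 3 hold, and let $f$ be continuously differentiable and strictly concave. Let $a_1=1/2$ and let payoffs be deterministic, with $\mu=1/2$ on $[0,3/4]$ and $\mu(1)=0$. Under every aspiration rule, no act in $(3/4,1)$ is ever chosen.*

A peak placed in $(3/4,1)$ is therefore never found. Assumption 2 cannot be weakened to continuity and quasi-concavity.

**Proposition 4** *Let Assumption 3 hold and let $f(x)=(e^3-e^{3x})/(e^3-1)$. Let $a_1=1$ and let payoffs be deterministic and piecewise linear, with nodes $\mu(0)=0$, $\mu(1/5)=1$ and $\mu(1)=0.96$. Under every aspiration rule, no act in $(0,1/4)$ is ever chosen.*

Here $\mu$ is concave, and $f$ meets every part of Assumption 1 except $f'(0)=0$.

## 5 Conclusion

Concave similarity does not in itself keep a risk-averse decision-maker from the optimal portfolio. Under Assumption 1, the aspiration level is a sufficient instrument.

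The rules constructed here establish what is attainable and are not offered as descriptions of behavior. In particular, they use levels outside the range of payoffs. It remains open which kinked similarity functions permit optimal learning, and whether Proposition 1 extends to more than two assets.

## Appendix

Let $\|h\|=\max|h'|+\max|h''|$. For functions, $O(\cdot)$ refers to this seminorm. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $f$.

Put $D(y)=s_y(1)-s_y(0)$. Assumption 1 gives

$$cx\le|f'(x)|\le Cx,\qquad c\varepsilon\le D(1/2+\varepsilon)\le C\varepsilon .$$

I use Hoeffding's (1963) inequality in its maximal form. For $n$ independent variables in $[0,1]$, some partial sum deviates from its mean by at least $z$ with probability at most $2e^{-2z^2/n}$.

**Remark 1** Suppose $y$ maximizes $U$ at the level $\bar u$ and is then chosen for some periods with $\sum(u_\tau-\bar u)>0$. A positive multiple of $s_y$ has been added to $U$, so $y$ is now its unique maximizer at $\bar u$.

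**Lemma 1** *Under Assumption 1 there is $\eta>0$ with the following property. If $\|h-s_b\|\le\eta$ for some $b\in A$, then $h$ has a unique maximizer $m$, with $h'>0$ to its left and $h'<0$ to its right. Moreover, $|m-b|\le C\|h-s_b\|$.*

In particular, any critical point of $h$ is its unique maximizer, and every minimizer is a corner.

*Proof.* Choose $x_0>0$ with $f''\le f''(0)/2$ on $[0,x_0]$. Take $\eta$ below both $|f''(0)|/2$ and $\min_{[x_0,1]}|f'|$. Then $h''<0$ within $x_0$ of $b$, and $h'(a)$ has the sign of $b-a$ elsewhere. It also has that sign whenever $c|a-b|>\|h-s_b\|$. ∎

**Remark 2** If a positive multiple of $Q$ is within $\eta/2$ of some $s_b$, only corners maximize $U$ at high levels. The act $0$ is then available whenever $Q(0)<Q(1)$.

### Proof of Proposition 1

Step 1 bounds sampling errors. Step 2 identifies available acts. Step 3 describes one round, and Step 4 treats the midpoint. Step 5 proves convergence.

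Throughout, $j$ is large, $b\ge1/2$ by symmetry, and $b'$ denotes the next base. About the memory before the rest, only $t_0\le N$ is used.

**Step 1**

A *run* is a rest, or a trial together with the move that may follow it. Given the past, the payoffs in a run at $y$ are an initial segment of an i.i.d. sequence. The bound

$$\Bigl|\sum_{i\le\ell}(u_i-\mu(y))\Bigr|\le N^3+\ell/N^2\quad\text{for all }\ell \tag{1}$$

fails with conditional probability at most $\sum_{\ell\ge1}2e^{-4N-2\ell/N^4}\le N^4e^{-4N}$. A round has at most five runs and $N\ge j^2$. By the Borel–Cantelli lemma, (1) almost surely holds in all late rounds. Fix such a path.

Then $|v-\mu(b)|\le2N^{-2}$. After $\ell$ periods of a trial of $y$,

$$\bigl|S-\ell(\mu(y)-\mu(b))\bigr|\le4N^3. \tag{2}$$

Thus $\mu(y)\le\mu(b)$ implies $S\le4N^3$. If $|\mu(y)-\mu(b)|\ge2/N$ and $y$ stays available, the trial ends with $S=\pm N^4+O(1)$, with the sign of $\mu(y)-\mu(b)$.

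**Step 2**

During the trials, define $q=Q/T$ and $w=(P-vQ)/N^4$. The rest contributes nothing to $w$. Writing $S_y$ for the sum recorded so far in the trial of $y$,

$$q=s_b+O(N^{-3}),\qquad w=\sum_y\frac{S_y}{N^4}\,s_y+O(N^{-3}),\qquad\|w\|\le C. \tag{3}$$

At the level $\bar u=v-\theta N^{-4}$,

$$U/N^4=w+\theta q. \tag{4}$$

By Lemma 1, there is a constant $K$ such that only corners maximize $U$ when $\theta\le-K$.

(a) *If $\varepsilon>0$, the act $0$ is available throughout its trial.* Indeed, $\varepsilon\ge1/\ln N$, so $q(1)-q(0)\ge c\varepsilon-CN^{-3}>0$. Remark 2 applies.

(b) *Let $y=b+x\in(0,1)$, with $x\in\{r,-\delta\}$. If $w'(y)/x$ exceeds a sufficiently large constant when the trial of $y$ begins, then $y$ is available throughout that trial.*

To see this, freeze $q$ and $w$ at the start of the trial and put $\theta=-w'(y)/q'(y)$. Since $c\le-q'(y)/x\le C$, the number $\theta$ exceeds any prescribed constant and is at most $C\sqrt j$. At the corresponding level, cumulative utility during the trial is

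$$N^4(w+\theta q+\sigma s_y),\qquad|\sigma|\le2.$$

Its derivative vanishes at $y$. After division by $\theta N^4$, it is within $\eta$ of $s_b$. Lemma 1 proves the claim.

(c) *If the trial of $y\in\{b+r,b-\delta\}$ succeeds, $y$ is available throughout the move.*

When the trial began, the interior act $y$ was the maximizer at some level $\bar u$. Necessarily $\theta>-K$, so $\bar u\le\mu(b)+3N^{-2}$. If the trial lasted $\ell_0\le N^5$ periods, (2) gives $\mu(y)-\mu(b)\ge N^4/(2\ell_0)$. For $\ell\ge\ell_0$, (1) yields

$$\sum_{i\le\ell}(u_i-\bar u)\ge\ell\Bigl(\frac{N^4}{2\ell_0}-\frac4{N^2}\Bigr)-N^3\ge\frac{N^4}4-N^3>0.$$

Remark 1 applies.

**Step 3**

After a move to $y$, we have $Q/N^9=s_y+O(1/N)$. Hence $b'=y+O(1/N)$.

During a drift,

$$Q/T=s_b+\beta s_0+O(N^{-3}),\qquad0\le\beta\le1/j.$$

Thus $|b'-b|\le C/j$. By Remark 2, the drift stops early only if $Q(0)\ge Q(1)$. In that case $D(b)\le1/j+CN^{-3}$, so $\varepsilon\le C/j$. If the drift runs its full length, then $Q'(b)/T\le-c/j$. Since $|Q''|/T\le C$, Lemma 1 gives $b'\le b-c/j$.

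Moreover, $b'\ne1/2$. For if $1/2$ maximizes $Q$ at the end of the round, the extra period in (i) selects a corner, by Lemma 1. Afterwards $Q'(1/2)\ne0$. We may therefore assume $\varepsilon>0$ from now on.

**Lemma 2** *In every late round with $b>1/2$, we have $b-2\delta\le b'\le b+2r$. Furthermore:*

1. *If $b+r<1$ and both $\mu(b)-\mu(0)$ and $\mu(b+r)-\mu(b)$ are at least $2/N$, then $b'=b+r+O(1/N)$.*
2. *If $b+r\ge1$ or $\mu(b+r)\le\mu(b)$, then either $b'\le b-c/j$, or the drift stops early and $\varepsilon\le C/j$.*

*Proof.* The first assertion and part 2 follow from the preceding discussion and (2). In part 1, (a) and (2) give $w=-s_0+O(N^{-3})$ after the first trial. Hence $w'(b+r)\ge c$. By (b) and (2), the trial of $b+r$ succeeds. ∎

**Step 4**

**Lemma 3** *Suppose $A^*\subset[0,1/2)$. If the drift stops early in a late round with $b>1/2$, then $b'<1/2$.*

*Proof.* Here $\varepsilon\le C/j$. Put $g=-f'(1/2)$ and

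$$\rho(y)=s_y'(1/2)-gD(y).$$

Then $\rho(0)=\rho(1/2)=\rho(1)=0$ and $\rho(1-y)=-\rho(y)$. Every finite combination $h=\sum_y\alpha_ys_y$ satisfies

$$h'(1/2)=g\,\bigl(h(1)-h(0)\bigr)+\sum_y\alpha_y\rho(y). \tag{5}$$

For $0\le x\le1/2$,

$$\rho(1/2+x)=-f'(x)-g\,\bigl(f(1/2-x)-f(1/2+x)\bigr).$$

The derivative at $x=0$ is $-f''(0)-2g^2$. By Assumption 1, either $\rho\equiv0$, or $\rho(1/2+x)\sim\kappa x^p$ as $x\downarrow0$ for some $\kappa\ne0$ and integer $p\ge1$.

*Case $\kappa<0$.* When the drift stops, $Q(1)\le Q(0)$. Corner cases do not contribute to the sum in (5), so

$$Q'(1/2)\le T\rho(b)+CN^5\le-cN^8(\ln N)^{-p}+CN^5<0.$$

By Lemma 1, $b'<1/2$.

*Case $\rho\equiv0$.* The typical act in (iv), if used, lies in $(1/2,1)$. It therefore adds a number in $(0,1)$ to $Q(1)-Q(0)$. Whether or not it is used, this difference is not an integer when the choices of $0$ begin. Each such choice lowers it by one, so it is strictly negative when the drift stops. By (5), $Q'(1/2)<0$, and again $b'<1/2$.

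*Case $\kappa>0$.* I show that the trial of $b-\delta$ succeeds, so that the drift is never reached. By Assumption 2, the difference quotients of $\mu$ on $[b-\delta,1]$ are at most $-\lambda$, for some $\lambda>0$ independent of $j$. In view of (b) and (2), it suffices to prove that, when this trial begins,

$$w'(b-\delta)\le-cr^p, \tag{6}$$

because $r^p/\delta\to\infty$.

First suppose $\mu(0)\ge\mu(1/2)$. Then $\mu(0)-\mu(b)\ge\lambda/\ln N\ge2/N$. By (a), (2) and (3),

$$w=s_0+\sigma_1s_{b+r}+\sigma_2s_1+O(N^{-3}),\qquad\sigma_1,\sigma_2\le4/N.$$

Both $s_{b+r}$ and $s_1$ are increasing at $b-\delta$. Hence $w'(b-\delta)\le-c$, which implies (6).

Now suppose $\mu(0)<\mu(1/2)$. By continuity, (a) and (2), the trial of $0$ ends with $S=-N^4+O(1)$. By (b), the act $b+r$ is then available throughout its trial, which ends in the same way. After the trial of $1$,

$$w=-s_0-s_{b+r}+\sigma s_1+O(N^{-3}).$$

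Since $\mu(b)-\mu(1)\ge\lambda/3$, that trial has ended for one of two reasons.

- Its sum reached $-N^4$. Then $w(1)-w(0)=-D(b+r)+O(N^{-3})\le C/j$.
- The act $1$ was unavailable. Then $0$ maximizes (4) at $\theta=-K$, so $w(1)-w(0)\le K(q(1)-q(0))\le C/j$.

In both cases, (5) gives

$$w'(1/2)\le C/j-\rho(b+r)\le-cr^p.$$

Since $|w''|\le C$ and $|b-\delta-1/2|\le\delta=o(r^p)$, (6) follows. ∎

**Step 5**

Let $d_j$ be the distance from the base of round $j$ to $A^*$. Lemma 2 gives $d_{j+1}-d_j\to0$. Fix $\gamma>0$ and consider a late round with $d_j\ge\gamma$.

If $A^*$ lies to the right of $b$, Assumption 2 and part 1 of Lemma 2 give $d_{j+1}\le d_j-r/2$.

If $A^*$ lies to the left, part 2 applies. Either $d_{j+1}\le d_j-c/j$, or the drift stops early and $\varepsilon<\gamma$. In the second case Lemma 3 applies. The base then crosses the midpoint toward $A^*$, and $d_{j+1}<d_j$. If still $d_{j+1}\ge\gamma$, the next round falls under the reflected form of part 1.

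Thus $d_j$ decreases while it is at least $\gamma$, and it falls by at least $c/j$ in one of any two consecutive such rounds. Since $\sum1/j=\infty$ and the steps tend to zero, $\limsup d_j\le\gamma$. Hence $d_j\to0$.

In a late round, every act other than a corner lies within $2r$ of the base. Corners occupy at most $2N^5+T/j+1\le2T/j$ periods, and all but one of these follow the $T$ periods of rest. Their frequency therefore tends to zero. ∎

### Proof of Proposition 2

Modify the rule by inserting an *approach* before each round $j\ge j_0$, where $j_0$ is large and depends only on $f$.

An approach begins with its own rest, as in (i), which defines $b$, $\varepsilon$, $N$ and $T$. If $\varepsilon<r$, it is abandoned at once. Otherwise suppose $b>1/2$, reflecting the instructions if not. Set $x=1/N$ and $y=b+x$. Stage $i=1,2,\dots$ runs as follows.

- With $n=\lceil(j+\ln i)x^{-4}\rceil$, collect a batch of $n$ payoffs from $y$ and then a batch of $n$ from $y+x$. Whenever the act required is unavailable, choose $0$ instead.
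- Let $\Delta$ be the second batch average minus the first. Replace $y$ by $y+x$. Then halve $x$, unless $\Delta\ge jx^2$.

Let $n_0$ count the choices of $0$ in the approach. The approach is abandoned as soon as a stage has $\Delta<-2x^2$, a required act is at least $\min\{b+3r,1\}$, or $n_0>r^{3/2}t$. Round $j$ then begins.

During the stages, $Q/t$ is within $\eta/2$ of $s_b$. Also,

$$Q(1)-Q(0)\ge cr(t-n_0-t_0)-n_0-t_0>0.$$

By Remark 2, the act $0$ is available, so the instructions are feasible.

Step 1 bounds sampling errors and $n_0$. Step 2 derives the rate for an approach that is never abandoned. Step 3 shows that there is one.

**Step 1**

Some partial sum in a given batch deviates from its mean by more than $nx^2$ with conditional probability at most $2e^{-2j}i^{-2}$. Almost surely this happens in only finitely many batches. In stages without such a deviation,

$$\bigl|\Delta-(\mu(y+x)-\mu(y))\bigr|\le2x^2. \tag{7}$$

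As before, in all late approaches (1) holds for the rest and for the sequence of payoffs from $0$.

Let $Z$ be the sum of $\mu^*-u_\tau$ over the $n_0$ corner periods. Define $E$ by

$$V=P-\mu^*Q=-Zs_0+E.$$

A required act $z$ satisfies $z\ge b+1/N$, and it is at least as large as every act chosen since the rest began. Hence

$$0<cT/N-Ct_0\le-Q'(z)\le Crt.$$

Suppose $Z>C_1\|E\|$, with $C_1$ a large constant. Then $V'(z)\ge cZ$ and $\|V\|\le CZ$. Put $\theta=-V'(z)/Q'(z)\ge cZ/(rt)$. At the level $\mu^*-\theta$,

$$U'(z)=0,\qquad U/(\theta t)=Q/t+O(r).$$

For $j\ge j_0$, Lemma 1 shows that $z$ is available. So $0$ is chosen only when $Z\le C_1\|E\|$. Throughout the approach, therefore,

$$Z_t\le1+C_1\max_{t_0\le\tau\le t}\|E_\tau\|. \tag{8}$$

Here $\|E\|$ is at most $C$ times the sum of $t_0$ and the quantities $|\sum(u_\tau-\mu^*)|$ for the rest and for each batch.

In what follows, constants may also depend on $\mu$.

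**Step 2**

Consider an approach that is never abandoned, and let constants in this step depend on the path. The bound $n_0\le r^{3/2}t$ ensures that every stage is completed. The points $y$ increase to a limit $y_\infty$, so $x\to0$.

In late stages, (7) gives $\mu(y+x)-\mu(y)\ge-4x^2$. Thus $\mu'(y_\infty)\ge0$ and $y_\infty\le a^*$. When $x$ is halved, (7) and concavity give $\mu'(y+x)\le(j+2)x$. Strong concavity then yields $a^*-(y+x)=O(x)$.

Consequently $a^*-y=O(x)$ in all late stages, and each value of $x$ is used in $O(1)$ of them. Both the regret and the sampling error of a late batch are $O(nx^2)$.

These bounds grow geometrically with the number of halvings, so their sum is of the order of the current one. Since $n=O(t)$ and $i=O(\ln t)$, this order is

$$nx^2=O\bigl(\sqrt{n(j+\ln i)}\bigr)=O\bigl(\sqrt{t\ln\ln t}\bigr).$$

The same bound holds for $\|E\|$. Since $\mu(0)<\mu^*$, the strong law of large numbers gives $Z\ge cn_0-O(1)$. By (8), the bound also holds for $n_0$. This is the claimed rate.

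**Step 3**

By symmetry let $a^*>1/2$. Suppose that every approach is abandoned. Write $b_j$ for the base of approach $j$, and $\tilde b_j$ for that of the ensuing round. Let $j$ be large.

First consider $b_j>1/2$. The number $y+2x$ starts at $b_j+3/N$ and is unchanged by a stage that halves $x$. If $x$ is retained, (7) gives $\mu'(y)\ge(j-2)x$, and hence $y+3x\le a^*$. At all times, therefore,

$$y+2x\le\max\{b_j+3/N,\,a^*\}. \tag{9}$$

At the end of the approach, $Q'$ is negative beyond this bound and positive below $b_j-Cr^{3/2}$. Thus

$$b_j-Cr^{3/2}\le\tilde b_j\le\max\{b_j+3/N,\,a^*\}+1/N. \tag{10}$$

If instead $b_j<1/2$, then $x$ is never retained, and $b_j-4/N\le\tilde b_j\le b_j+Cr^{3/2}$.

In both cases $\tilde b_j$ is on the same side of $1/2$ as $b_j$. This is clear if $\varepsilon\ge r$. Otherwise the approach consists only of its rest, and $|\tilde b_j-b_j|=O(N^{-7})<\varepsilon$.

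I now exclude each possible position of $b_j$.

*The interval $a^*-2r\le b_j\le a^*-3/N$.* By (9), all required acts lie in $[b_j,a^*]$. By (7), $\Delta\ge-2x^2$. The sampling bounds give $\|E\|\le Cr^2t$, while (1) gives $Z\ge cn_0-N^3$. Hence (8) implies $n_0\le Cr^2t<r^{3/2}t$. The approach would never be abandoned, so no late base lies in this interval.

*Above this interval.* By (10), $a^*-Cr^{3/2}\le\tilde b_j\le b_j+4/N$. The bounds on $\mu''$ imply $\mu(\tilde b_j+r)\le\mu(\tilde b_j)$ whenever $\tilde b_j+r<1$. Lemma 2 gives

$$a^*-o(r)\le b_{j+1}\le b_j-c/j.$$

The next base cannot lie below its own interval, so it is again above it. This cannot continue forever, because $\sum1/j=\infty$.

*Below this interval.* All late bases must now be of this kind. While $b_j<1/2$, the reflected Lemmas 2 and 3 give $b_{j+1}\ge b_j+c/j$ or $b_{j+1}>1/2$. So the base eventually exceeds $1/2$.

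Once it does, $\tilde b_j\le a^*-r$, since otherwise $b_{j+1}\ge a^*-r-2\delta$ would not be below its interval. Part 1 of Lemma 2 and (10) then give $b_{j+1}\ge b_j+r/2$. This too cannot continue forever, which is the required contradiction. ∎

### Proof of Proposition 3

Let $n_1$ count the choices of $1$, and let $\ell$ count the choices in $[0,1/2]$. I show by induction that $n_1\le\ell$ and that no act in $(3/4,1)$ is chosen. Both statements hold initially. Given them,

$$U=(1/2-\bar u)L-\bar u\,n_1s_1,\qquad L=\sum_{a_\tau\le3/4}s_{a_\tau}.$$

If $\bar u>1/2$, then $U$ is strictly convex and a corner is chosen. Since $D(a_1)=0$, we have $L(0)-L(1)\le\ell-1$. Choosing $1$ requires

$$\bar u\,n_1\le(\bar u-1/2)\bigl(L(0)-L(1)\bigr)\le\bar u(\ell-1).$$

So $n_1\le\ell$ is preserved.

If $\bar u=1/2$ and $n_1>0$, the act $0$ is chosen. If $\bar u=1/2$ and $n_1=0$, all acts tie. The last act, which is at most $3/4$, is repeated.

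If $\bar u<1/2$, then for $a\in(3/4,1)$,

$$U'(a)\le-(1/2-\bar u)\,\ell\,|f'(a-1/2)|+\max\{-\bar u,0\}\,n_1|f'(1-a)|<0,$$

because $|f'|$ is increasing. No act in $(3/4,1]$ is chosen. ∎

### Proof of Proposition 4

Let $n_0$ count the choices of $0$, and put $B=\sum_{a_\tau>0}e^{3(a_\tau-1)}$. Since $a_1=1$, we have $B\ge1$. I show by induction that no act in $(0,1/4)$ is chosen and that $n_0\le3B$.

Given these statements, $U$ on $[0,1/4]$ is a decreasing affine transformation of

$$G(a)=w_0e^{3a}+Re^{-3a},\qquad w_0=-\bar u\,n_0,\qquad R=\sum_{a_\tau>0}(u_\tau-\bar u)e^{3a_\tau}.$$

All payoffs appearing in $R$ lie in $[0.96,1]$. Since $e^{3/2}>3$,

$$\bar u\le0\quad\Longrightarrow\quad R>|\bar u|e^3B\ge e^{3/2}w_0. \tag{11}$$

**Step 1**

Suppose $a\in(0,1/4)$ is chosen. The conditions $G'(a)=0$ and $G''(a)\ge0$ give $R=w_0e^{6a}$ and $w_0\ge0$.

If $n_0>0$, then $\bar u\le0$, contradicting (11). If $n_0=0$, then $R=0$ and $U$ is constant on $[0,1/4]$. The act $1/4$ is then a maximizer closer to the last act, contradicting Assumption 3.

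**Step 2**

Suppose $0$ is chosen. Then $G'(0)\ge0$, that is, $w_0\ge R$. This excludes $\bar u\le0$, by (11). It also excludes $0<\bar u\le0.96$, where $w_0<0\le R$. Hence $\bar u>0.96$.

The inequality $U(0)\ge U(1)$ reads

$$\bar u\,n_0\le\sum_{a_\tau>0}(\bar u-u_\tau)D(a_\tau).$$

Each summand is at most $\bar u\,e^{3(a_\tau-1)}$. For $D(a_\tau)\ge0$, this follows from

$$D(a)=\frac{e^{3a}-e^{3(1-a)}}{e^3-1}\le e^{3(a-1)}.$$

For $D(a_\tau)<0$, the summand is at most $0.04<0.96\,e^{-3}$.

Thus $n_0\le B$ before the choice, and $n_0\le B+1\le3B$ after it. ∎
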